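# Limit of the ratio of risks under a transitive permutation symmetry: the role of the order of the group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,\sigma^2I_p)$ with $\|\theta\|^2\le cp\sigma^2$, and let $G$ be a transitive group of permutations of the coordinates. We compare the risk ratio of an estimator, relative to $X$, with that of an oracle who picks the best $G$-equivariant estimator at the true parameter. The variance is either known or estimated by an independent $S^2\sim\sigma^2\chi^2_n$ with $n\to\infty$ at any rate. We prove that, as $p\to\infty$, the oracle can be matched uniformly on each of these balls if and only if $|G|^{1/p}\to\infty$. If $|G|^{2/p}\to\gamma$ and the smallest non-singleton block of $G$ has size tending to infinity, we prove that the minimax excess of the risk ratio tends to $c/\max(1+c,\gamma)$. Under these assumptions the James-Stein estimator is asymptotically optimal exactly when $\gamma\le1+c$. For fixed $n$ we obtain the corresponding limit among estimators of the form $X+S^2\psi(X)/(n+2)$.

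## 1. Introduction

Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi_n^2$ be independent, and write $R(\theta,\sigma;\delta)=E\|\delta-\theta\|^2$. The maximum likelihood estimator $X$ has risk $p\sigma^2$. Stein [25] showed that it is inadmissible for $p\ge3$, and James and Stein [14] improved on it with
$$\delta_{JS}=\Big(1-\frac{(p-2)S^2}{(n+2)\|X\|^2}\Big)X .$$
Suppose that $\|\theta\|^2/(p\sigma^2)\to c$. For known variance, Casella and Hwang [4] found the limiting risk ratio $c/(1+c)$. For unknown variance, Benmansour and Hamdaoui [1] found
$$\lim_{p\to\infty}\frac{R(\theta,\sigma;\delta_{JS})}{p\sigma^2}=\frac2{n+2}+\frac n{n+2}\,\frac c{1+c},\tag{1}$$
and they recovered $c/(1+c)$ when $n$ and $p$ both grow, at unrelated rates.

The value $c/(1+c)$ is also the limiting ratio of the best orthogonally equivariant estimator chosen with knowledge of the parameter [25, 2]. Thus one estimator matches the whole equivariant class. Robbins [21] discovered a similar phenomenon for the group of all permutations. Many problems, such as those with arrays, graphs or nested designs, are invariant under only some permutations. We ask how much symmetry the phenomenon needs, and what replaces (1) when there is too little.

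For a group $G$ of permutations of the coordinates, put
$$r_G(\theta)=\min\{R(\theta,1;\delta):\ \delta(gx)=g\delta(x)\text{ for all }g\in G,\ x\in\mathbb R^p\}.$$
The oracle's risk ratio is $r_G(\theta/\sigma)/p$. The minimax excess of the risk ratio is
$$\mathcal E_n(G,c)=\inf_{\delta(X,S^2)}\ \sup_{\|\theta\|^2\le cp\sigma^2}\Big\{\frac{R(\theta,\sigma;\delta)}{p\sigma^2}-\frac{r_G(\theta/\sigma)}p\Big\}.$$
We write $\mathcal E(G,c)$ for the same quantity when $\sigma=1$ is known.

A *block* of a transitive group is a part of an invariant partition. Let $b(G)$ be the least size of a block with more than one point, so that $b(G)=p$ for a primitive group. For transitive groups $G_p$ of degree $p\to\infty$ we prove two results. Each holds for $\mathcal E$, and for $\mathcal E_n$ when $n\to\infty$ at any rate.

* The excess tends to $0$ for every $c$ if and only if $|G_p|^{1/p}\to\infty$ (Theorem 4.3).
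* If $b(G_p)\to\infty$ and $|G_p|^{2/p}\to\gamma\in[1,\infty]$, then (Theorem 4.4)
$$\lim_{p\to\infty}\mathcal E(G_p,c)=\frac c{\max(1+c,\gamma)}.\tag{2}$$

So the group enters only through its order. The James-Stein value persists until $p^{-1}\log|G_p|$ reaches the Gaussian channel capacity $\frac12\log(1+c)$. Beyond that point the excess decreases to Robbins' value $0$. The condition on blocks cannot be dropped from (2), as Remark 4.6 shows.

The closest earlier work concerns the full symmetric group. Its oracle was introduced by Hannan and Robbins [13] and studied in [10, 27]. Estimators that approach the associated coordinatewise oracle are given in [3, 15]. Saha and Guntuboyina [22] treat exchangeable vectors, with bounds that deteriorate quickly in their dimension. Liang and Han [17] give sharp comparisons of the two oracles. Wu, Weinstein and Blei [28] propose empirical Bayes methods for general symmetries, by way of infinite invariant arrays. We know of no earlier criterion in terms of the order of the group. Formula (2) appears to be new even for the relabelling of $m$ vectors of dimension proportional to $\log m$.

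Section 2 contains preliminary lemmas, including the reduction to known variance. Section 3 gives bounds and the limit for iterated wreath products of alternating groups. Its main idea is to follow the sum of an excess risk and a Kullback-Leibler redundancy from one level of the product to the next. Section 4 shows that every transitive group contains such a product with controlled index, and deduces the two results. Section 5 gives illustrations. The estimators are constructive, but we do not claim that they can be computed efficiently.

## 2. Preliminary

Throughout, $C$ denotes an absolute constant, $Z$ and $\xi$ are independent standard Gaussian vectors, $\varphi$ is their density, and $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence. We abbreviate $R(\theta;\delta)=R(\theta,1;\delta)$. By Jensen's inequality, auxiliary randomization can be averaged out of an estimator without raising its risk.

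For a finitely supported prior $\Pi$, let $T\sim\Pi$ and $Y=T+Z/\sqrt s$. Write $\mathrm{mmse}_\Pi(s)$ for the Bayes risk and $I_\Pi(s)$ for the mutual information of $T$ and $Y$.

Let $G\theta$ denote the uniform prior on the orbit of $\theta$. Its posterior mean is equivariant, and equivariant estimators have constant risk on the orbit. Hence
$$r_G(\theta)=\mathrm{mmse}_{G\theta}(1).$$
It follows that $\mathcal E\ge0$, and that $r$ is additive for direct products acting on disjoint sets of coordinates. By definition, $r_H\le r_G$ when $H\le G$.

To *clip* an estimator on $\mathbb R^d$ is to project $\delta(x)$ onto the ball with centre $x$ and radius $2\sqrt d$.

**Lemma 2.1.** *For $\sigma\le1$, clipping raises the risk by at most $C$. A clipped estimator satisfies $R(\theta;\delta)\le9d$ and, for $\sigma,\sigma'\in[\frac12,2]$,*
$$|R(\theta,\sigma;\delta)-R(\theta',\sigma';\delta)|\le Cd\,\big(\|\theta-\theta'\|+\sqrt d\,|\sigma-\sigma'|\big).$$

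**Proof.** The loss after clipping is at most $(\sigma\|Z\|+2\sqrt d)^2$. For $\sigma\le1$, clipping can raise the loss only when $\|Z\|>2\sqrt d$, an event of exponentially small probability. This gives the first two assertions.

For the third, differentiate the risk integral. The loss has $L^2$ norm $O(d)$. The scores for a unit direction of $\theta$ and for $\sigma$ have $L^2$ norms $O(1)$ and $O(\sqrt d)$. The derivative of the loss itself contributes $O(\sqrt d)$. ∎

We use the identity of Guo, Shamai and Verdú [11]:
$$I_\Pi(s)=\tfrac12\int_0^s\mathrm{mmse}_\Pi(t)\,dt.\tag{3}$$

**Lemma 2.2.** *If $0\le I_\Pi-I_{\Pi'}\le H$ everywhere, then for $s<s'$,*
$$\mathrm{mmse}_\Pi(s')\le\mathrm{mmse}_{\Pi'}(s)+\frac{2H}{s'-s}.$$

**Proof.** By (3), $\int_s^{s'}(\mathrm{mmse}_\Pi-\mathrm{mmse}_{\Pi'})\le2H$. Both functions are nonincreasing. ∎

The next lemma is the exponential weights inequality of [16, 7].

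**Lemma 2.3.** *Let $Y\sim N(\mu,vI)$, let $\mu_1,\dots,\mu_N$ be fixed vectors, and let $t\ge4v$. The average $\hat\mu$ of the $\mu_j$ with weights proportional to $\exp(-\|Y-\mu_j\|^2/t)$ satisfies*
$$E\|\hat\mu-\mu\|^2\le\min_j\|\mu_j-\mu\|^2+t\log N.$$

**Lemma 2.4.** *Let $\theta$ be $\sqrt{u_p}$ times a standard Gaussian vector of a subspace of dimension $\alpha_pp$. Suppose that $u_p$ is bounded and $\limsup\alpha_pu_p<c$. Then*
$$\mathcal E(G_p,c)\ge\frac{\alpha_pu_p}{1+u_p}-\frac{E\,r_{G_p}(\theta)}p-o(1).$$

**Proof.** By projection, we may assume that the estimator takes values in the ball of radius $\sqrt{cp}$. Its average risk is at least the Bayes risk $p\alpha_pu_p/(1+u_p)$. The event $\|\theta\|^2>cp$ has probability $o(1)$, and on it the loss is at most $4\|\theta\|^2$. Since $E\|\theta\|^4=O(p^2)$, this event contributes $o(p)$. ∎

We now reduce to known variance. The proof applies Lemma 2.3 to the denoising score matching criterion [26], and then uses the classical moment identity behind (1); see [8].

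**Lemma 2.5.** *Fix $c$. There are maps $\psi_p$, depending on neither $\sigma$ nor $n$, such that $\delta=X+S^2\psi_p(X)/(n+2)$ satisfies*
$$\frac{R(\theta,\sigma;\delta)}{p\sigma^2}\le\frac2{n+2}+\frac n{n+2}\Big\{\frac{r_{G_p}(\theta/\sigma)}p+\mathcal E(G_p,c)\Big\}+o(1)\tag{4}$$
*uniformly in $n\ge1$ and $\|\theta\|^2\le cp\sigma^2$. Consequently*
$$\mathcal E\le\mathcal E_n\le\mathcal E+\frac2{n+2}+o(1).$$

**Proof.** Implied constants may depend on $c$. The first two moments of $S^2/\{(n+2)\sigma^2\}$ both equal $n/(n+2)$. Hence, for any $\psi$,
$$R\Big(\theta,\sigma;X+\frac{S^2\psi(X)}{n+2}\Big)=\frac{2p\sigma^2}{n+2}+\frac n{n+2}\,R\big(\theta,\sigma;X+\sigma^2\psi(X)\big).\tag{5}$$
Let $\delta_0$ be a clipped estimator that attains $\mathcal E(G_p,c)$ up to $o(1)$. It suffices to find a randomized $\psi$, free of $\sigma$, with
$$\sigma^2E\|\psi-(\theta-X)/\sigma^2\|^2\le R(\theta/\sigma;\delta_0)+o(p).\tag{6}$$

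Put $A=e\sqrt{1+c}$, and suppose first that a number $a\in[\sigma/A,A\sigma]$ is given. Set
$$\tau=ap^{-3/8},\qquad U=X+\tau\xi,\qquad\mu=\frac{\theta-U}{\sigma^2+\tau^2}.$$
Given $U$, the vector $-\xi/\tau$ is Gaussian with mean $\mu$ and scalar covariance at most $\tau^{-2}$. Apply Lemma 2.3, with $t=4\tau^{-2}$, to the $O(p)$ vectors
$$\psi_v=v^{-1}\{\delta_0(U/v)-U/v\},\qquad v\in ae^{\mathbb Z/p}\cap[a/(2A),2Aa].$$
The resulting $\psi$ satisfies $\|\psi\|\le4A\sqrt p/a$ and
$$\sigma^2E\|\psi-\mu\|^2\le\min_v\sigma^2E\|\psi_v-\mu\|^2+O(p^{3/4}\log p).$$

Choose $v=\sigma(1+O(1/p))$. Both $(\theta-X)/\sigma^2$ and $(\theta-U)/v^2$ are within $o(\sqrt p/\sigma)$ of $\mu$ in $L^2$. By Lemma 2.1,
$$v^2E\|\psi_v-(\theta-U)/v^2\|^2=R\big(\theta/v,\sqrt{\sigma^2+\tau^2}/v;\delta_0\big)=R(\theta/\sigma;\delta_0)+O(p^{3/4}).$$
This proves (6) when $a$ is given.

In general take $a=\exp\lfloor\log(\|X\|/\sqrt p)+V\rfloor$, with $V$ independent and uniform on $[0,1]$. Define $a_0$ in the same way with $(\|\theta\|^2+p\sigma^2)^{1/2}$ in place of $\|X\|$. Then $a_0\in[\sigma/A,A\sigma]$ is independent of $(X,\xi)$, and $P(a\ne a_0)\to0$ uniformly. Moreover $\|\psi\|=O(p/\|X\|)$ and $E\|X\|^{-4}=O(p^{-2}\sigma^{-4})$. By the Cauchy-Schwarz inequality, the event $a\ne a_0$ contributes $o(p)$ to (6).

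Finally, $\mathcal E\le\mathcal E_n$ because $S^2$ is only a randomization when $\sigma=1$. ∎

From now on $\sigma=1$, unless stated otherwise.

## 3. Bounds and limit of the excess risk ratio for towers of alternating groups

Let $K$ permute $d$ coordinates. The wreath product $K\wr A_m$ acts on $m$ *rows* of length $d$. It applies an element of $K$ separately in each row, and an even permutation to the rows.

A *tower* with $h\ge0$ levels is specified by integers $d_1,\dots,d_{h+1}=p$ and $m_1,\dots,m_h$ such that
$$m_\ell\ge9d_\ell^2,\qquad d_\ell m_\ell\ \text{ divides }\ d_{\ell+1}.$$
Let $K_1$ be the trivial group on $d_1$ points. Let $K_{\ell+1}$ be the direct product of $d_{\ell+1}/(d_\ell m_\ell)$ copies of $K_\ell\wr A_{m_\ell}$, acting on disjoint sets. The tower is $W=K_{h+1}$. We put
$$\kappa(W)=\sum_{\ell=1}^h\frac{\log m_\ell}{d_\ell}.$$
Since $p^{-1}\log|W|=\sum_\ell\log(m_\ell!/2)/(d_\ell m_\ell)$, we have
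$$\max\Big\{\frac{\kappa(W)}2,\ \kappa(W)-\frac3{d_1}\Big\}\le\frac{\log|W|}p\le\kappa(W).\tag{7}$$

A *mixture* is the convolution of $\varphi$ with a probability measure. Write $f^K_\theta(x)=|K|^{-1}\sum_{k\in K}\varphi(x-k\theta)$.

Fix $\beta\in[0,2]$. For $a,\lambda\ge0$, say that a group $K$ of degree $d$ has *property $P(a,\lambda)$* if there are an estimator $\delta$ and a mixture $Q$ such that
$$R(\theta;\delta)-r_K(\theta)+\beta D(f_\theta^K\|Q)\le ad+\lambda\|\theta\|^2\qquad\text{for all }\theta\in\mathbb R^d.\tag{8}$$
By additivity, the property passes to direct powers of $K$.

**Lemma 3.1.** *Suppose that $K$, of degree $d$, has $P(a,\lambda)$, and that $m\ge9d^2$. Then $K\wr A_m$ has*
$$P\Big(\big(a-\beta\tfrac{\log m}d\big)_++Cd^{-1/8},\ \lambda+Cd^{-1/8}\Big).$$

**Proof.** Write
$$f_t=f_t^K,\qquad\langle t\rangle=d+\|t\|^2,\qquad M=\lceil m/d^2\rceil.$$
Clip $\delta$, average $Q$ over $K$, and then replace $Q$ by $(Q+\varphi)/2$. By Lemma 2.1 and the convexity of $D$, inequality (8) survives with $C$ added on the right.

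Let $L_t=\log(f_t/Q)(Y)$ with $Y\sim f_t$, and put $D_t=EL_t$. By $K$-invariance, $L_t$ has the same law when $Y\sim N(t,I)$. Jensen's inequality under the posterior gives, as in [15],
$$\|\nabla\log Q(x)\|^2\le2\log\{\varphi(0)/Q(x)\}\le2\log2+\|x\|^2.$$
The Fisher information of $f_t$ is at most $d$. The Gaussian Poincaré inequality therefore yields
$$\operatorname{Var}L_t\le C\langle t\rangle.\tag{9}$$

Let $\theta=(\theta_1,\dots,\theta_m)$ be the vector of rows. Steps 1 and 2 approximate a prior by a random sample from it, an idea that comes from channel resolvability [12] and importance sampling [5].

*Step 1: the new mixture.* Let $\tilde f_z$ be the average over $K$ of the density of $N(z,(1+1/d)I)$. Comparing the two Gaussian densities shows that $f_t\le e\tilde f_z$ whenever $\|t-z\|^2\le1/d$. With $z_1,\dots,z_M$ independent standard Gaussian vectors, define the mixture
$$Q'(x)=E\prod_{i=1}^m\frac12\Big\{Q(x_i)+\frac1M\sum_{j=1}^M\tilde f_{z_j}(x_i)\Big\}.$$
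The cube $t+[-1/d,1/d]^d$ has standard Gaussian measure at least $(3d)^{-d}e^{-\|t\|^2/2}$. So for any $t_1,\dots,t_M$,
$$Q'(x)\ge\prod_{j=1}^M\big\{(3d)^{-d}e^{-\|t_j\|^2/2}\big\}\prod_{i=1}^m\frac{Q(x_i)+\hat f(x_i)}{2e},\qquad\hat f=\frac1M\sum_{j=1}^Mf_{t_j}.\tag{10}$$
Put $\bar f=m^{-1}\sum_if_{\theta_i}$. Under $f_\theta^{K\wr A_m}$ each row has density $\bar f$, and
$$f_\theta^{K\wr A_m}(x)\le\frac{2m^m}{m!}\prod_i\bar f(x_i)\le2e^m\prod_i\bar f(x_i).\tag{11}$$

Draw $t_0,\dots,t_M$ independently and uniformly from the rows of $\theta$, and let $Y\sim f_{t_0}$. Average the logarithm of (10) and use (11). Since $Md\log(3d)\le Cm$, this gives
$$D(f_\theta^{K\wr A_m}\|Q')\le Cm+\frac{\|\theta\|^2}{d^2}+mE\log\frac{\bar f(Y)}{Q(Y)+\hat f(Y)}.$$
Let $F=(M+1)^{-1}\sum_{j=0}^Mf_{t_j}$. By exchangeability,
$$E\log(\bar f/F)(Y)=-E\,D(F\|\bar f)\le0.$$
Also $F/(Q+\hat f)\le1+f_{t_0}/(MQ)$. Using $\log(1+e^y)\le\log2+y_+$ and (9), we obtain
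$$D(f_\theta^{K\wr A_m}\|Q')\le\sum_{i=1}^m\big\{(D_{\theta_i}-\log M)_++Cd^{-1/2}\langle\theta_i\rangle\big\}.\tag{12}$$

*Step 2: a short list of rules for the light rows.* Call $t\in\mathbb R^d$ *light* if
$$\|t\|\le d\qquad\text{and}\qquad D_t+2d^{-1/4}\langle t\rangle\le\log M.$$
For light $t$, (9) and Chebyshev's inequality give
$$P(L_t>\log M-d^{3/4})\le Cd^{-1/2}.\tag{13}$$
Let $\mathcal N$ be a maximal $1/d$-separated set of light vectors, so that $|\mathcal N|\le(3d^2)^d$. For $\mathbf t\in\mathcal N^M$, let $\delta_{\mathbf t}$ be the clipped posterior mean for the prior $M^{-1}\sum_jKt_j$. This estimator is $K$-equivariant.

Let $\nu$ be a distribution on $\mathcal N$, and let $\bar\nu$ be its average over $K$. We claim that some $\mathbf t$ satisfies
$$\int R(t;\delta_{\mathbf t})\,d\nu(t)\le\mathrm{mmse}_{\bar\nu}(1)+Cd^{7/8}.\tag{14}$$

Draw $t_0,\dots,t_M$ independently from $\nu$, let $T\sim Kt_0$, and let $Y=T+Z$. Let $\delta^0$, $\delta^-$ and $\delta^+$ be the unclipped posterior means at $Y$ built from $t_0$ alone, from $t_1,\dots,t_M$, and from all $M+1$ points.

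The vectors $\delta^0$ and $\delta^+$ are the conditional means of $T$ given $Y$ and, respectively, the ordered and the unordered sample. Hence $E\|\delta^+-T\|^2\le\mathrm{mmse}_{\bar\nu}(1)$, and both vectors are within $C\sqrt d$ of $Y$ in $L^4$. Moreover
$$\delta^+=\omega\delta^0+(1-\omega)\delta^-,\qquad\omega=\omega(Y)=\frac{f_{t_0}(Y)}{\sum_{j=0}^Mf_{t_j}(Y)}.$$
For fixed $y$, exchangeability gives $E\omega(y)=1/(M+1)$. Splitting according to the event in (13),
$$E\omega(Y)\le Cd^{-1/2}+Me^{-d^{3/4}}\int Q(y)\,E\omega(y)\,dy\le Cd^{-1/2}.$$

Consider separately the cases $\omega\le\frac12$ and $\omega>\frac12$. In both, the clipped versions of $\delta^-$ and $\delta^+$ differ by at most $\omega(8\sqrt d+2\|\delta^+-\delta^0\|)$. The $L^2$ norm of this bound is at most $C\sqrt d\,(E\omega)^{1/4}\le Cd^{3/8}$. Clipping $\delta^+$ costs at most $C$, as in Lemma 2.1. Thus (14) holds on average over $\mathbf t=(t_1,\dots,t_M)$, which proves the claim.

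*Step 3: comparison with the oracle.* Let $J$ be the set of light rows of $\theta$, and let $k=|J|$. If $k\ge1$, put $\Pi=k^{-1}\sum_{i\in J}K\theta_i$. Move each light row to a nearest point of $\mathcal N$. By Lemma 2.1, this changes the Bayes risk and the risk of any clipped rule by at most $C$. So (14) gives a $\mathbf t$ with
$$\sum_{i\in J}R(\theta_i;\delta_{\mathbf t})\le k\,\mathrm{mmse}_\Pi(1)+Cmd^{7/8}.$$

Suppose that $k\ge3$, and let $\Pi'$ be the uniform prior on the $K\wr A_k$-orbit of $\theta_J$. Its rows have marginal $\Pi$. Therefore $I_{\Pi^{\otimes k}}-I_{\Pi'}$ is the divergence of the law of the observation under $\Pi'$ from the product of its row marginals. Inequality (11) holds at every noise level, so this difference lies in $[0,k+1]$.

Put $\varepsilon=d^{-3/4}$. Lemma 2.2 gives
$$k\,\mathrm{mmse}_\Pi(1+\varepsilon)\le r_{K\wr A_k}(\theta_J)+2(k+1)d^{3/4}.$$
Lemma 2.1, applied to the Bayes rule at $s=1+\varepsilon$, gives
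$$\mathrm{mmse}_\Pi(1)\le\mathrm{mmse}_\Pi(1+\varepsilon)+Cd^{3/4}.$$
Hence
$$\sum_{i\in J}R(\theta_i;\delta_{\mathbf t})\le r_{K\wr A_k}(\theta_J)+Cmd^{7/8}.\tag{15}$$
For $k\le2$, (15) is trivial, since its left side is at most $18d$. Passing to a subgroup of $K\wr A_m$, we also have
$$r_{K\wr A_k}(\theta_J)+\sum_{i\notin J}r_K(\theta_i)\le r_{K\wr A_m}(\theta).\tag{16}$$

*Step 4: the new estimator.* Consider all estimators that apply one rule $\delta_{\mathbf t}$ to the rows in some subset, and $\delta$ to the other rows. Their number $N$ satisfies
$$\log N\le m\log2+Md\log(3d^2)\le Cm.$$
Following [19], form the independent vectors $X+\sqrt\varepsilon\,\xi$ and $X-\xi/\sqrt\varepsilon$. Evaluate the candidates on the first, and combine them by Lemma 2.3 using the second. Call the result $\delta'$.

The aggregation costs at most $4(1+1/\varepsilon)\log N\le Cmd^{3/4}$. By Lemma 2.1, applied row by row, the added noise costs at most $Cmd^{3/2}\varepsilon=Cmd^{3/4}$. With (15) and (16), this gives
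$$R(\theta;\delta')-r_{K\wr A_m}(\theta)\le\sum_{i\notin J}\{R(\theta_i;\delta)-r_K(\theta_i)\}+Cmd^{7/8}.\tag{17}$$

*Step 5: summation.* In view of (12) and (17), it remains to bound
$$\Delta_i=1_{\{i\notin J\}}\{R(\theta_i;\delta)-r_K(\theta_i)\}+\beta(D_{\theta_i}-\log M)_+.$$
There are three cases.

* If $\theta_i$ is light, then $\Delta_i=0$.
* If $D_{\theta_i}+2d^{-1/4}\langle\theta_i\rangle>\log M$, then (8) and $\log M\ge\log m-2\log d$ give
$$\Delta_i\le ad-\beta\log m+\lambda\|\theta_i\|^2+Cd^{-1/4}\langle\theta_i\rangle.$$
* Otherwise $\|\theta_i\|>d$ and $D_{\theta_i}\le\log M$. Then $\Delta_i\le9d\le9\|\theta_i\|^2/d$.

Summing over $i$ proves the lemma. ∎

**Theorem 3.2.** *For every tower $W$ there is an estimator $\delta$ such that, for all $\theta\in\mathbb R^p$,*
$$R(\theta;\delta)\le r_W(\theta)+e^{-2\kappa(W)}\|\theta\|^2+Cd_1^{-1/8}(p+\|\theta\|^2).$$

**Proof.** Put $\kappa=\kappa(W)$, $\gamma=e^{2\kappa}$ and $\beta=2(1-1/\gamma)$. For the trivial group on one coordinate, take $\delta(x)=(1-1/\gamma)x$ and let $Q$ be the density of $N(0,\gamma)$. The left side of (8) is
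$$\Big(1-\frac1\gamma\Big)^2+\frac{\theta^2}{\gamma^2}+\beta\Big(\kappa+\frac{1+\theta^2}{2\gamma}-\frac12\Big)=\beta\kappa+\frac{\theta^2}\gamma .$$
So $K_1$ has $P(\beta\kappa,1/\gamma)$.

Put $\eta_\ell=C\sum_{j\le\ell}d_j^{-1/8}$. By Lemma 3.1 and induction, $K_{\ell+1}$ has
$$P\Big(\beta\sum_{j>\ell}\frac{\log m_j}{d_j}+\eta_\ell,\ \frac1\gamma+\eta_\ell\Big).$$
The $d_j$ grow at least geometrically, so $\eta_h\le Cd_1^{-1/8}$. Take $\ell=h$ and discard the nonnegative divergence. ∎

**Theorem 3.3.** *Suppose that the permutation groups $G_p$ contain towers $W_p$ with*
$$d_1\to\infty,\qquad e^{2\kappa(W_p)}\to\gamma<\infty,\qquad\log[G_p:W_p]=o(p).$$
*Then $\mathcal E(G_p,c)\to c/\max(1+c,\gamma)$ for every $c>0$.*

**Proof.** We omit the index $p$. Since $r_W\le r_G$, Theorem 3.2 gives $\limsup\mathcal E\le c/\gamma$. The estimator $cX/(1+c)$ gives $\mathcal E\le c/(1+c)$.

For the lower bound, fix $u>\max(c,\gamma-1)$ and $0<\alpha<c/u$. Then fix $s<1$ and $\varrho>0$ such that
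$$1-\frac1\gamma<\varrho^2<\frac{us}{1+us}.$$
Let $A$ be a union of rows of level $h$ with $|A|=\alpha p+o(p)$. This is possible because $m_h\to\infty$. If $h=0$, take any set of that size. Let the $\theta_i$ be independent $N(0,u)$ on $A$, and zero elsewhere. We first show that
$$E\,\mathrm{mmse}_{W\theta}(s)=o(p).\tag{18}$$
This is trivial if $h=0$. For $h\ge1$ we use a random coding argument, whose one-level version is known from database alignment [6].

Let $w$ be uniform in $W$. Suppose that we know $\theta$ and observe $Y_j=\theta_{w(j)}+Z_j/\sqrt s$. Fix a coordinate $i$, and let $B_1\subset\dots\subset B_h$ be the rows of the successive levels that contain it. We recover $w(B_h),\dots,w(B_1)$ in this order.

Given $w(B_{\ell+1})$, or given nothing when $\ell=h$, the number of possible restrictions of $w$ to $B_\ell$ is at most
$$m_\ell|K_\ell|\le e^{\kappa(W)d_\ell}.$$
Accept a possible restriction $w'$ if $(\theta_{w'(j)})_{j\in B_\ell}$ is nonzero and its cosine with $Y_{B_\ell}$ exceeds $\varrho$.

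Condition on $w$. If $w'(B_\ell)\ne w(B_\ell)$, the two rows are disjoint. The candidate vector is then either zero, or spherical Gaussian and independent of $Y_{B_\ell}$. By the spherical cap bound, it is accepted with probability at most $(1-\varrho^2)^{(d_\ell-1)/2}$.

If $w(B_\ell)\subset A$, the true restriction pairs variables with squared correlation $us/(1+us)$. It is therefore rejected with exponentially small probability.

Since $\gamma(1-\varrho^2)<1$, an error of either kind occurs at some level with probability $O(\sum_\ell e^{-\eta d_\ell})=o(1)$, for a fixed $\eta>0$. Suppose that no error occurs. If nothing is accepted at level $h$, then $\theta_{w(i)}=0$. Otherwise we find $w(B_1)$, which determines $w(i)$.

Thus $\theta_{w(i)}$ is recovered exactly with probability $1-o(1)$, uniformly in $i$. Its fourth moment is at most $3u^2$. Truncating the estimate at a slowly growing level gives mean squared error $o(1)$, and (18) follows.

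A uniform element of $G$ is the product of a uniform left coset representative and an independent uniform element of $W$. Given the coset, the estimation problem is isometric to that for $W$. The chain rule therefore gives
$$0\le I_{G\theta}-I_{W\theta}\le\log[G:W].$$
By Lemma 2.2 and (18), $E\,r_G(\theta)=o(p)$. Lemma 2.4 now gives $\liminf\mathcal E\ge\alpha u/(1+u)$. Let $\alpha\uparrow c/u$, and then let $u\downarrow\max(c,\gamma-1)$. ∎

## 4. Bounds and limit of the excess risk ratio for transitive groups

We use three results from group theory.

* **Maróti [18].** A primitive group of degree $m$ that does not contain $A_m$ has order less than $50m^{\sqrt m}$. The proof of this uses the classification of finite simple groups.
* **Scott [24].** Let $T$ be a subgroup of a direct power of a nonabelian finite simple group, projecting onto every factor. Then $T$ is a direct product of full diagonal subgroups, one for each part of a partition of the factors.
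* **Schur [23].** For $m\ge8$, the only perfect central extension of $A_m$ with nontrivial kernel is its double cover. In it, double transpositions lift to elements of order $4$.

Bounding the order of a group along a chain of block systems is a standard method [20]. The use of minimal supplements follows Feit and Tits [9].

**Lemma 4.1.** *Let $m\ge9$. Let $H$ be a finite group with a surjection onto $A_m$, such that no proper subgroup of $H$ maps onto $A_m$. Let $H$ act transitively on a set $O$.*

*(a) If $|O|<m$, then $|O|=1$.*

*(b) Suppose that $O$ is partitioned into $m$ sets of size $k\le m-3$, which $H$ permutes through the given surjection. Then $k=1$.*

**Proof.** (a) The image of a point stabilizer has index less than $m$ in $A_m$, so it is all of $A_m$. By minimality the stabilizer is $H$.

(b) Let $F$ be the kernel of the surjection. By minimality, $H$ is perfect and $F$ lies in every maximal subgroup. So $F$ is nilpotent, being contained in the Frattini subgroup.

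Let $H_1$ be the stabilizer of the first set. Then $H_1/F\cong A_{m-1}$ is simple, of order greater than $k!$. The kernel of the action of $H_1$ on the first set therefore maps onto $H_1/F$. It follows that $H_1$ and $F$ induce the same group on this set, and that this group is transitive and nilpotent.

Suppose that $k>1$. Then, for some prime $q$, there is a homomorphism $\chi:H_1\to\mathbb Z/q$ that is nontrivial on $F$. Inducing $\chi$ gives a homomorphism $H\to(\mathbb Z/q)^m\rtimes A_m$ whose first coordinate on $H_1$ is $\chi$. Let $\bar H$ and $\bar F$ be the images of $H$ and $F$.

The group $\bar F$ is a nonzero $A_m$-submodule of $(\mathbb Z/q)^m$. Since $\bar H$ is perfect, it lies in $V_0\rtimes A_m$, where $V_0$ consists of the vectors with sum zero.

Suppose that $\bar F$ contains a nonconstant vector. Subtracting its image under a suitable 3-cycle gives a nonzero vector with at most three nonzero entries. Subtracting from this its image under a suitable double transposition gives a nonzero multiple of some $e_i-e_j$. Hence $\bar F=V_0$ and $\bar H=V_0\rtimes A_m$. The preimage of the complement $A_m$ contradicts minimality.

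So $\bar F$ consists of the constant vectors and is central. By Schur's theorem, $q=2$ and the nonzero element of $\bar F$ is the square of a lift of $(2\,3)(4\,5)$. This lift comes from $H_1$, so its square has first coordinate $0$. This is a contradiction. ∎

**Proposition 4.2.** *After relabelling the coordinates, every transitive group $G$ of degree $p\ge2$ contains a tower $W$ with*
$$\frac{\log|G|}p\le\kappa(W)+C\,b(G)^{-1/4}.\tag{19}$$
*If $W$ has at least one level, then $d_1m_1\ge b(G)$.*

**Proof.** Take a maximal chain of invariant partitions $\mathcal B_0,\dots,\mathcal B_t$, from the singletons to the whole set. Let $b_j$ be the block size of $\mathcal B_j$, and let $N_j$ be the kernel of the action of $G$ on $\mathcal B_j$. Then
$$\frac{\log|G|}p=\sum_{j=1}^tx_j,\qquad x_j=\frac{\log|N_j/N_{j-1}|}p.$$

*Step 1: the size of each stage.* Fix $j$ and put $m=b_j/b_{j-1}$. The stabilizer of a block of $\mathcal B_j$ induces a primitive group $P$ on its $m$ sub-blocks, and $N_j/N_{j-1}$ embeds in $P^{p/b_j}$. If $m\le8$, or if $P$ does not contain $A_m$, then Maróti's bound gives
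$$x_j\le Cm^{3/4}/b_j\le Cb_j^{-1/4}.$$

Suppose now that $m\ge9$, $P\ge A_m$ and $x_j>0$. Each projection of $N_j/N_{j-1}$ is normal in $P$. By transitivity it is nontrivial, so it contains $A_m$. Put
$$T=(N_j/N_{j-1})\cap A_m^{p/b_j}.$$
This subgroup has index at most $2^{p/b_j}$. It contains the derived subgroup, so it projects onto every factor $A_m$.

By Scott's lemma, $T$ is a product of diagonal subgroups $T_i\cong A_m$. Let $\Sigma_i$ be the union of the blocks of $\mathcal B_j$ on which $T_i$ acts nontrivially. Conjugation by $G$ permutes the $T_i$, so the $\Sigma_i$ form an invariant partition. Write their common size as $dm$, where $d\ge b_{j-1}$. Then
$$x_j\le\frac{\log m}d+\frac{\log2}{b_j}.$$
If $m<9d^2$, then $b_j\le9d^3$, and again $x_j\le Cb_j^{-1/4}$.

Call the remaining stages, those with $m\ge9d^2$, *large*. Since $\sum_{j\ge1}b_j^{-1/4}\le Cb(G)^{-1/4}$, it suffices to find in $G$ a tower whose pairs $(d_\ell,m_\ell)$ are those of the large stages. If there are no large stages, take the trivial tower.

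*Step 2: lifting the alternating groups.* At a large stage, choose $H\le N_j$ minimal among the subgroups with image $T_i$. Outside $\Sigma_i$, its orbits have size at most $b_{j-1}<m$. By Lemma 4.1(a) they are fixed points.

Inside $\Sigma_i$, an orbit meets each of the $m$ sub-blocks of one block in at most $b_{j-1}\le m-3$ points. By Lemma 4.1(b), the orbit has size $m$. Thus $H\cong A_m$.

Every automorphism of $A_m$ is induced by a permutation, so the actions on these orbits are all equivalent. Hence $H$ permutes $m$ rows of length $d$ that make up $\Sigma_i$, and it fixes every other point. The stabilizer of a row fixes that row pointwise.

*Step 3: nesting.* Let $j<j'$ be large stages with parameters $(d,m)$ and $(d',m')$. Then
$$dm\le m^2\le b_j^2\le d'^2<m'-1.$$
Let $H'$ be one of the groups constructed at stage $j'$. Suppose that a set $\Sigma$ of stage $j$ meets a row of $H'$ at a point $x$.

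The stabilizer $H'_x$ preserves the block $\Sigma$, and its orbits on the other rows have size $m'-1$. So $\Sigma$ meets no other row. Nor can $\Sigma$ contain a fixed point of $H'$, since it would then contain the whole $H'$-orbit of $x$. Thus every row of $H'$ is a union of sets $\Sigma$ of stage $j$.

Number the large stages $\ell=1,\dots,h$. We show by induction that, for each set $\Sigma$ of stage $\ell$, the group $G$ contains a copy of $K_\ell\wr A_{m_\ell}$ supported on $\Sigma$. Step 2 gives this for $\ell=1$.

Given the claim for $\ell$, the product of these copies over one row of a group $H'$ of stage $\ell+1$ is a copy of $K_{\ell+1}$ supported on that row. Together with $H'$ it generates $K_{\ell+1}\wr A_{m_{\ell+1}}$. This completes the induction.

The product of the copies at stage $h$ is $W$. Finally, the sets $\Sigma$ of the first large stage are blocks of size $d_1m_1>1$, so $d_1m_1\ge b(G)$. ∎

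**Theorem 4.3.** *Let $G_p$ be transitive groups of degree $p\to\infty$. Then $\mathcal E(G_p,c)\to0$ for every $c>0$ if and only if $|G_p|^{1/p}\to\infty$. The same holds for $\mathcal E_n$ when $n\to\infty$ at any rate.*

**Proof.** By Lemma 2.5 it is enough to treat $\mathcal E$.

*Necessity.* Suppose that $|G_p|^{2/p}\le\Gamma$ along a subsequence, where $\Gamma>1$. Let $\zeta$ be a standard Gaussian vector. Since $r_{G_p}(\sqrt u\,\zeta)=u\,\mathrm{mmse}_{G_p\zeta}(u)$, identity (3) gives
$$\int_1^{\Gamma^4}E\,r_{G_p}(\sqrt u\,\zeta)\,\frac{du}u\le2\log|G_p|\le p\log\Gamma.$$
So $E\,r_{G_p}(\sqrt{u_p}\,\zeta)\le p/4$ for some $u_p\in[1,\Gamma^4]$. Lemma 2.4 then gives $\mathcal E(G_p,2\Gamma^4)\ge\frac14-o(1)$ along the subsequence.

*Sufficiency.* By (19), $\kappa(W_p)\to\infty$. Fix an integer $B\ge2$. The levels with $d_\ell\ge B$ form a tower contained in $W_p$. If they contribute at least $B$ to $\kappa(W_p)$, apply Theorem 3.2 to this tower.

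For the other values of $p$, consider the levels with $d_\ell<B$. All but the last have $m_\ell<B$, and together these contribute at most $B\log B$. So the last one has parameters $(d,m)$ with $d<B$ and $m\to\infty$.

Merge the rows of this level in groups of $B$. On all but a fraction $B/m$ of the coordinates, this gives a one-level tower inside $W_p$ with parameters $(Bd,\lfloor m/B\rfloor)$. Its value of $\kappa$ exceeds $B$ for large $p$. Apply Theorem 3.2 on those coordinates, and use $X$ on the rest.

In both cases we have used a subgroup of $G_p$, whose oracle risk is at most $r_{G_p}$. Therefore
$$\limsup_{p\to\infty}\mathcal E(G_p,c)\le ce^{-2B}+C(1+c)B^{-1/8}.$$
Let $B\to\infty$. ∎

**Theorem 4.4.** *Let $G_p$ be transitive, with $b(G_p)\to\infty$ and $|G_p|^{2/p}\to\gamma\in[1,\infty]$. Then, for every $c>0$,*
$$\lim_{p\to\infty}\mathcal E(G_p,c)=\lim_{n,p\to\infty}\mathcal E_n(G_p,c)=\frac c{\max(1+c,\gamma)}.$$

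**Proof.** The case $\gamma=\infty$ is contained in Theorem 4.3. Let $\gamma<\infty$, and take the towers $W_p$ of Proposition 4.2.

By (7), $\kappa(W_p)$ is bounded. When $h\ge1$, it follows that $\log m_1=O(d_1)$, and then $d_1m_1\ge b(G_p)$ forces $d_1\to\infty$. When $h=0$ we have $d_1=p$.

Inequalities (7) and (19) now give $e^{2\kappa(W_p)}\to\gamma$ and $\log[G_p:W_p]=o(p)$. Apply Theorem 3.3 and Lemma 2.5. ∎

**Corollary 4.5.** *Assume the hypotheses of Theorem 4.4.*

*(a) Fix $n\ge1$. There are estimators $\delta=X+S^2\psi_p(X)/(n+2)$ such that, uniformly on $\|\theta\|^2\le cp\sigma^2$,*
$$\frac{R(\theta,\sigma;\delta)}{p\sigma^2}\le\frac2{n+2}+\frac n{n+2}\Big\{\frac{r_{G_p}(\theta/\sigma)}p+\frac c{\max(1+c,\gamma)}\Big\}+o(1).$$
*The constant $c/\max(1+c,\gamma)$ cannot be lowered for estimators of this form.*

*(b) As $n,p\to\infty$, the estimator $\delta_{JS}$ attains the limiting minimax excess if and only if $\gamma\le1+c$.*

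**Proof.** The bound in (a) is (4). By (5), a smaller constant would contradict Theorem 4.4 at $\sigma=1$.

For (b), the limit obtained in [1] shows that the maximal excess of $\delta_{JS}$ is at most $c/(1+c)+o(1)$. This value is reached at $\theta=\sigma\sqrt c\,(1,\dots,1)$, where the oracle risk is zero. Compare with Theorem 4.4. ∎

**Remark 4.6.** Formula (2) can fail when there are blocks of bounded size. Arrange the coordinates in $p/2$ pairs. Let $G$ be generated by the swaps within pairs and the cyclic shift of the pairs. Then $\gamma=2$.

A vector that is constant on each pair has an orbit of at most $p/2$ points, so $r_G\le2\log p$ by (3). Lemma 2.4, applied to the subspace of these vectors, gives $\liminf\mathcal E\ge c/(1+2c)$. For $c<\frac12$ this exceeds the value $c/2$ given by (2).

## 5. Illustrations

The following values of the limit are computed from (2).

| | $\gamma=1$ | $\gamma=2$ | $\gamma=4$ | $\gamma=10$ | $\gamma=100$ | $\gamma=\infty$ |
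|---|---|---|---|---|---|---|
| $c=1$ | 0.50 | 0.50 | 0.25 | 0.10 | 0.01 | 0 |
| $c=3$ | 0.75 | 0.75 | 0.75 | 0.30 | 0.03 | 0 |
| $c=9$ | 0.90 | 0.90 | 0.90 | 0.90 | 0.09 | 0 |

**Two-way arrays.** Let $G$ relabel the rows and the columns of an $m\times d$ array, where $m\ge d\to\infty$ and $(\log m)/d\to\kappa\in[0,\infty]$. Then $b(G)=d$ and $\gamma=e^{2\kappa}$, so
$$\mathcal E(G,c)\to\min\Big\{\frac c{1+c},\ ce^{-2\kappa}\Big\}.$$
By Theorems 3.2 and 3.3, the same limit holds when only the rows are relabelled. (When $m<9d^2$, use the trivial tower.) This is the compound decision problem for $m$ vectors of dimension $d$. Its oracle is attainable exactly when $d=o(\log m)$. In worst-case excess, no estimator asymptotically improves on James-Stein when $\kappa\le\frac12\log(1+c)$.

**Graphs and other primitive groups.** For primitive groups that do not contain $A_p$, Maróti's bound gives $\gamma=1$. The limit is then $c/(1+c)$. This covers means indexed by the edges of a complete graph under relabelling of the vertices, and cyclic shifts of prime length.

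**Nested designs.** Start from the cyclic group of prime degree $d_1$. Take successive wreath products with symmetric groups of degrees $m_\ell=\lceil e^{\varepsilon d_\ell}\rceil$, where $d_{\ell+1}=d_\ell m_\ell$ and $1\le\ell\le h$. Let $\varepsilon\to0$, with $\varepsilon d_1\to\infty$ and $\varepsilon h\to\infty$.

Each level has only $e^{o(d_\ell)}$ rows, so by the first example it would give the limit $c/(1+c)$ on its own. Nevertheless $p^{-1}\log|G|\ge\varepsilon h-o(1)$. By Theorem 4.3, the oracle of the whole group is attainable.

## Conclusion

For a transitive permutation symmetry, with $\sigma^2$ known or $n\to\infty$, one can match the best equivariant estimator on every ball $\|\theta\|^2\le cp\sigma^2$ exactly when the group has superexponential order. When the smallest non-singleton blocks grow and $|G|^{2/p}\to\gamma$, the unavoidable excess is $c/\max(1+c,\gamma)$. The limit of Casella and Hwang and of Benmansour and Hamdaoui is the first branch of this formula.

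We have not determined the exact limit for general groups with blocks of bounded size, nor for general intransitive groups. For fixed $n$, we have not determined the optimum over all estimators.
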